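# On the Cost of Evading Blind Walk Dataset Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

*Dataset Inference* (DI) lets the owner of a dataset test whether a suspect model was trained on it. Its black-box form, Blind Walk, adds random noise to private and public records and compares how the predictions respond. Szyller et al. showed experimentally that a data thief can evade this test by giving up 6–13 percentage points of accuracy. We ask how much accuracy evasion has to cost.

We consider verifiers that add unclipped noise in random directions to randomly sampled records. They decide from the noise, the labels and the model's answers, without using the records' coordinates. For a dataset of $m$ records we allow $O(m^{1/2-\epsilon})$ queries, any regressor of up to $\sqrt m$ bits, and any noise magnitude. We assume high-dimensional data in which two independent inputs are almost never close.

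First, we prove that a thief with $N$ unlabelled inputs, $m\le N\le m^{O(1)}$, can wrap any learner so that it is flagged with probability at most the level of the test plus $o(1)$. The learner is trained on $m-o(m)$ records, and the wrapper adds at most about $m/(m+N)$ to its error. For mixtures of concentrated components, none of them rare, no unlabelled data is needed and the added error is $O(m^{-2})$.

Second, we construct distributions on which every thief who evades a one-step Blind Walk loses $\Omega(m/(m+N))$ accuracy. The worst-case cost of evasion in this setting is therefore $\Theta(m/(m+N))$.

## 1 Introduction

A dataset can be copied far more cheaply than it can be collected. Ownership verification deters such theft by making it provable afterwards. *Dataset Inference* (DI) (Maini et al., 2021) is an attractive method because it requires no change to the data or the model. It tests whether the suspect model has larger margins on the victim's records than on fresh ones. With black-box access, margins are estimated by *Blind Walk*, which moves away from a record in a random direction until the prediction changes.

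Szyller, Zhang, Liu and Asokan (2023) showed that DI makes errors of both kinds. They obtained false negatives (FNs) by adversarially training a model on the stolen data, which cost 6 points of accuracy on CIFAR10 and 13 on CIFAR100. Longer walks did not restore detection. Their experiments raise two questions. Is the loss of accuracy necessary? Could a better regressor, or still more noise, catch the thief?

Existing guarantees do not answer these questions. A thief can avoid the $k$ records used in verification by training on a random subset, but this keeps only an $O(1/k)$ share of the data. Private prediction (Dwork & Feldman, 2018) also multiplies the amount of data needed. The Split-AI ensemble of Tang et al. (2022) preserves accuracy in experiments and provably hides membership from a single exact query. Its authors point out that adding a little noise to the query breaks it.

In this work we give an attack that leaves the training algorithm unchanged. The thief sets aside a small part of the stolen data. When a query lies on a walk from a training record, the model translates it to the same walk from a record that was set aside. The translation is applied recursively, which lets the detection probability become much smaller than the loss in accuracy. We then show that the remaining loss is optimal up to a constant factor.

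Our contributions hold for the verifiers and the separated distributions defined in Section 2:

- We prove that **Blind Walk can be evaded at every noise magnitude simultaneously**, for any learner. With $N\ge m$ unlabelled inputs and the parameter ranges of Corollary 3.6, the added error is at most about $m/(m+N)$ (Theorem 3.5, Section 3.3).
- We show that **no unlabelled data is needed** for mixtures of concentrated components of weight at least $\ln^2(m)/m$ (Lemma 3.4 and Corollary 3.6).
- We prove a **matching lower bound** of $\Omega(m/(m+N))$ against every thief. The same construction shows that our conditions on separation and on component weights are necessary up to logarithmic factors (Theorem 4.1, Section 4).
- We bound the **effect size of DI on the entire private dataset**, uniformly over regressors of bounded size (Theorem 5.1, Section 5.1).

## 2 Preliminaries

Table 1 collects the notation.

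**Table 1: Notation.**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $\mathcal V,\ \mathcal A$ | victim, adversary | $k$ | records per group in verification |
| $\mathcal S_V$ | the $m$ private records | $T$ | queries per record |
| $N$ | number of $\mathcal A$'s unlabelled inputs | $b$ | bits describing the regressor |
| $M$ | $m+N$ | $\Psi,\ \alpha$ | decision function and its level |
| $f_n$ | model trained on $n$ records | $R,\ s$ | radius and separation of the data |
| $f_{\mathcal A}$ | model deployed by $\mathcal A$ | $\ell,\ H$ | parameters of the attack |

### 2.1 Theoretical Framework

**Setup.** Let $\mathcal D$ be a distribution on $\mathbb R^d\times\mathcal Y$ with $|\mathcal Y|\ge2$ classes, each of probability at least $p>0$. Write $\mathcal D_y$ for the law of the input given the label $y$. The victim holds $m$ independent records $\mathcal S_V=\{(x_i,y_i)\}$, called *members*.

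The adversary has stolen $\mathcal S_V$, as in the setting $\mathcal A_{\mathcal D}$ of Szyller et al. It also has $N\ge0$ independent unlabelled inputs from $\mathcal D$. It deploys a fixed function $f_{\mathcal A}:\mathbb R^d\to\mathcal Y$. We write $\mathrm{err}(f)=\mathbb P_{\mathcal D}[f(X)\ne Y]$.

**Separation.** We call $\mathcal D$ *$(R,s,\beta)$-separated*, for $R,s>0$, if independent inputs $X,X'$ satisfy
$$\mathbb P[\|X\|>R]\le\beta,\qquad \mathbb P[\|X-X'\|<s]\le\beta .$$
We assume this throughout, and we let $\mathcal A$ know $p$ and $R$. We make no assumption on how labels depend on inputs.

### 2.2 Embedding Generation

The verifier draws *offsets* $v_{jt}\in\mathbb R^d$ for $j\le2k$ and $t\le T$. Their joint law is arbitrary, but they are independent of everything else. The *embedding* of the $j$-th verification record $(x,y)$ under a model $f$ is
$$\big(y,\ f(x+v_{j1}),\dots,f(x+v_{jT})\big).$$
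In Blind Walk the offsets are multiples of a few random directions. The distance to the first misclassification along each direction can be computed from the offsets and this embedding.

Our bounds depend on the law of the offsets only through
$$\psi(\tau)=\max_{j,t}\ \sup_{\|u\|=1}\ \mathbb P\big[\langle v_{jt},u\rangle>\tau\|v_{jt}\|\big],$$
which ignores their lengths. For Gaussian directions, the spherical cap bound gives $\psi(\tau)\le e^{-d\tau^2/2}$ (Ball, 1997). For a direction $\delta$ with independent symmetric coordinates, such as uniform or Laplace noise, Hoeffding's inequality for the signs gives $\psi(\tau)\le\mathbb E\exp(-\tau^2\|\delta\|^2/(2\|\delta\|_\infty^2))$.

### 2.3 Ownership Verification

A *Blind Walk verifier* with parameters $(k,T,b)$ proceeds as follows.

1. It computes a string $Z$ of $b$ bits from $\mathcal S_V$ and any independent data of its own. In DI, $Z$ describes the regressor $g_{\mathcal V}$.
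2. It samples $k$ members uniformly without replacement, and draws $k$ fresh *non-members* from $\mathcal D$.
3. It obtains their embeddings and outputs $\Psi\in\{0,1\}$, where $1$ means "stolen". The output is any randomised function of $Z$, the offsets and the two groups of embeddings.

The verifier has *level $\alpha$* if, for every fixed model and every value of $Z$, it outputs $1$ with probability at most $\alpha$ when both groups are drawn fresh from $\mathcal D$. This is the guarantee that the hypothesis test in DI is meant to provide. A permutation test provides it exactly when the offsets are i.i.d. across records.

## 3 False Negatives at Low Cost

In high dimension, the set of points much closer to one record than to all others has little probability under $\mathcal D$. Nevertheless, it contains long segments of almost all rays from that record. Changing the model on this set therefore controls what Blind Walk sees and rarely affects ordinary inputs.

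### 3.1 Construction

The attack has integer parameters $\ell\ge1$ and $H\ge0$. Let $r=\lceil2\ell/p\rceil<m$ and $n=m-r$. Fix a default label $y_0$.

**Training.** Train $f_n$ on the first $n$ records, with any learner. Put $\bar f(q)=f_n(q)$ if $\|q\|\le R$, and $\bar f(q)=y_0$ otherwise.

**Donors.** The last $r$ records form the *pool*. For each $i\le n$, choose a *donor* $\tilde x_i$ independently and uniformly among the pool inputs with label $y_i$. If there is none, put $\tilde x_i=x_i$.

**Cells.** The $n$ training inputs and the $N$ unlabelled inputs are the *sites*. The *cell* of a site $x$ is the set of $q$ such that, for every other site $z$,
$$\|q-z\|^2>\|q-x\|^2+\tfrac12\|z-x\|^2,\quad\text{equivalently}\quad\langle q-x,z-x\rangle<\tfrac14\|z-x\|^2. \tag{1}$$
Cells are disjoint, because (1) makes $x$ the unique nearest site. Write $C_i$ for the cell of $x_i$.

**Routing.** The *route* of a query $q$ is computed as follows. While $q$ lies in a training cell $C_i$ that the route has not yet used, and fewer than $H+1$ moves have been made, make the move
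$$q\leftarrow q-x_i+\tilde x_i .$$
Let $q^*$ be the end point. The deployed model is
$$f_{\mathcal A}(q)=\begin{cases}\bar f(q^*)&\text{if }\|q\|\le(2H+3)R,\\ y_0&\text{otherwise.}\end{cases}$$

A query takes $O((H+1)Md)$ operations and at most one evaluation of $f_n$. We allow repeated moves because a walk from a non-member can stray into a training cell. A member's walk, once translated to its donor, must then be treated in the same way.

### 3.2 Geometry of the Walks

Let $\tau=s/(10(H+2)R)$. The first two lemmas show that a training record receives the embedding of its donor.

**Lemma 3.1 (Walks Stay in Their Cell).** *Fix $i\le n$ and the index $j$ of a verification record. With probability at least $1-M\beta-TM\psi(\tau)$, we have $x_i+v_{jt}\in C_i$ for every $t$ with $\|v_{jt}\|\le(2H+4)R$.*

*Proof.* By a union bound, with the stated probability every other site $z$ satisfies $\|z-x_i\|\ge s$ and $\langle v_{jt},z-x_i\rangle\le\tau\|v_{jt}\|\|z-x_i\|$ for all $t$. If $\|v_{jt}\|\le(2H+4)R$, the last expression is at most $\frac s5\|z-x_i\|<\frac14\|z-x_i\|^2$. ∎

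**Lemma 3.2 (Members Copy Their Donors).** *Suppose all training inputs and donors have norm at most $R$. Let $i\le n$ and $v\in\mathbb R^d$. If $\|v\|\le(2H+4)R$, suppose also that $x_i+v\in C_i$ and that the route of $\tilde x_i+v$ makes at most $H$ moves, none using $C_i$. Then $f_{\mathcal A}(x_i+v)=f_{\mathcal A}(\tilde x_i+v)$.*

*Proof.* If $\|v\|>(2H+4)R$, both queries have norm above $(2H+3)R$ and receive $y_0$.

Otherwise, the route of $x_i+v$ first moves to $\tilde x_i+v$. It then makes the same moves as the route of that point, so both routes end at the same $q^*$. If both queries have norm at most $(2H+3)R$, both receive $\bar f(q^*)$.

In the remaining case $\|\tilde x_i+v\|>(2H+1)R$, since the two queries are within $2R$ of each other. Each move has length at most $2R$, so $\|q^*\|>R$. Both queries then receive $y_0$. ∎

The next two lemmas show that other queries rarely move. Call the donors *ideal* if each $\tilde x_i$ is an independent fresh draw from $\mathcal D_{y_i}$. For $1\le h\le H+1$, define
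$$\omega_h=\sup_{\|q\|\le(2H+5)R}\mathbb P[\text{the route of }q\text{ makes at least }h\text{ moves}],$$
where the probability is over the sites, their labels and ideal donors. Whether a first move occurs does not depend on the donors, so $\omega_1$ also applies to the real model.

**Lemma 3.3 (Routes with Unlabelled Data).** *For every distribution, $\omega_h\le(n/(n+N))^h$.*

*Proof.* For the analysis, give each unlabelled input its unseen label and an ideal donor. The $n+N$ triples of site, label and donor are i.i.d. We may therefore draw them first, and then choose a uniformly random $n$-subset as the training sites.

Before making that choice, compute the route of $q$ as if all sites were training sites. The true route makes $h$ moves only if this route does and its first $h$ cells, which are distinct, are all chosen. That has probability at most $(n/(n+N))^h$. ∎

Call a distribution on $\mathbb R^d$ *$\sigma$-concentrated* if $\mathbb P[|\phi(X)-\mathbb E\phi(X)|>t]\le2e^{-t^2/(2\sigma^2)}$ for every $1$-Lipschitz $\phi$ and every $t>0$. Gaussians with covariance at most $\sigma^2I$ have this property, as do their images under $1$-Lipschitz maps.

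**Lemma 3.4 (Routes without Unlabelled Data).** *Let $H=0$. Suppose the input distribution is a mixture of $\sigma$-concentrated components, each of weight at least $w$. Then*
$$\omega_1\le ne^{-(n-1)w}+2n\exp\Big(-\frac{s^4}{4608R^2\sigma^2}\Big)+n^2\beta .$$

*Proof.* Fix $\|q\|\le5R$ and let $t=s^2/(48R)$. The three terms bound, in order, the failure probabilities of these events:

- every training input shares its component with another training input;
- every $\|q-x_i\|$ is within $t$ of its expectation under the component of $x_i$;
- the training inputs have norm at most $R$ and pairwise distances at least $s$.

Suppose all three hold, and let $z$ be another training input from the component of $x_i$. Then
$$\|q-z\|^2-\|q-x_i\|^2\le2t\cdot12R=\tfrac12s^2\le\tfrac12\|z-x_i\|^2 .$$
By (1), $q\notin C_i$. ∎

### 3.3 Evasion Guarantee

Put
$$K=k(1+2TH),\qquad \xi=4M\beta+TM\psi(\tau)+|\mathcal Y|e^{-\ell/4}.$$

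**Theorem 3.5 (False Negatives at Every Noise Magnitude).** *Let $\mathcal D$ be $(R,s,\beta)$-separated with class probabilities at least $p$. For every learner,*
$$\mathbb E\,\mathrm{err}(f_{\mathcal A})\le\mathbb E\,\mathrm{err}(f_n)+\omega_1+\beta .$$
*Every Blind Walk verifier with parameters $(k,T,b)$ and level $\alpha$ flags $f_{\mathcal A}$ with probability*
$$\mathbb P[\Psi=1]\le\alpha+2kT\omega_{H+1}+\frac{K^2}{\ell}+\sqrt{\frac{K(b+1)}{\ell}}+k\xi. \tag{2}$$

The proof is in Appendix B.1. Its main task is to handle the dependence of both the deployed model and the victim's regressor on the donors. The added error is governed by $\omega_1$, whereas detection is governed by $\omega_{H+1}$. Increasing $H$ drives the second quantity down geometrically when $N\ge m$.

**Corollary 3.6 (Cost of Evasion).** *Fix $\epsilon\in(0,\frac12)$, $p$ and the ratio $R/s$. Let $m\to\infty$ with $N\le m^{O(1)}$, $\beta\le M^{-4}$ and $d\ge\ln^4m$. In both cases below, $\mathcal A$ can train on $n=m-o(m)$ records and be flagged with probability at most $\alpha+o(1)$ by every level-$\alpha$ Blind Walk verifier with Gaussian directions, $kT\le m^{1/2-\epsilon}$ and $b\le\sqrt m$.*

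*(a) If $N\ge m$, the expected error exceeds that of $f_n$ by at most $m/(m+N)+\beta$.*

*(b) If $N=0$ and the inputs follow a mixture as in Lemma 3.4, with $w\ge\ln^2(m)/m$ and $\sigma\le s/\ln m$, the excess is $O(m^{-2})$.*

*Proof.* Take $\ell=\lceil m^{1-\epsilon/2}\rceil$. In (a) take $H=\lceil\log_2m\rceil$, so that $\omega_{H+1}\le1/m$ by Lemma 3.3. In (b) take $H=0$, so that $\omega_1=O(m^{-2})$ by Lemma 3.4. In both cases $K=O(m^{1/2-\epsilon}\ln m)$ and $\psi(\tau)\le e^{-\Omega(\ln^2m)}$. Hence every term of (2) after $\alpha$ tends to zero. ∎

## 4 Unavoidable Cost of False Negatives

We now show that no attack improves on Corollary 3.6(a) by more than a constant factor. A very simple verifier suffices. The *one-step verifier* adds an independent offset $v\sim\mathcal N(0,I)$ to each record. It flags the model if the fraction of members that remain correctly classified exceeds that of non-members by at least $1/50$. By Hoeffding's inequality it has level $e^{-k/2500}$.

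In this section $f_n$ predicts the label of the training input that has the largest inner product with the query.

**Theorem 4.1 (Lower Bound on the Cost of Evasion).** *There is an absolute constant $c_0$ such that the following holds. Let $0<\alpha\le1/20$, $k=\lceil2500\ln(1/\alpha)\rceil\le m$, $0.999m\le n\le m$, $N\ge0$ and $d\ge c_0\ln M$.*

*(a) For every adversary with $N$ unlabelled inputs, there is a $(4\sqrt d,\sqrt{d/8},e^{-d/4})$-separated distribution on which either the one-step verifier flags it with probability above $1/4$, or*
$$\mathbb E\,\mathrm{err}(f_{\mathcal A})\ge\mathbb E\,\mathrm{err}(f_n)+10^{-4}\,\frac m{m+N}.$$

*(b) For every adversary that is told the exact input distribution, there is a $(4\sqrt d,1/150,e^{-d/4})$-separated distribution on which the same alternative holds with added error $10^{-4}$.*

*In both parts the distribution has two classes, each of probability at least $1/4$.*

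**The hard distributions.** In (a) put $\eta=1/2$. In (b) put $\eta=1/(5000d)$, and take $N=0$ since the adversary can generate unlabelled inputs itself. There are $J=20M$ clusters. Cluster $c$ has a centre $\theta_c\sim\mathcal N(0,I)$ and a uniform label in $\{-1,+1\}$, all independent. A record picks a uniform cluster $c$, takes its label, draws $z\sim\mathcal N(0,I)$, and has input
$$x=\begin{cases}(1-\eta)\theta_c+\sqrt{\eta(1-\eta)}\,z&\text{with probability }19/20\quad(\textit{inner}),\\[2pt] \theta_c+\sqrt{1-\eta}\,z&\text{with probability }1/20\quad(\textit{outer}).\end{cases} \tag{3}$$

For an inner input $x$, the Gaussian vectors $x$ and $\theta_c-x$ are uncorrelated and hence independent. Moreover $\theta_c-x\sim\mathcal N(0,\eta I)$. Given $x$, a fresh outer input from the same cluster therefore has law exactly $\mathcal N(x,I)$, which is the law of a Blind Walk step from $x$.

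An adversary that has seen only $x$ from this cluster cannot tell the two kinds of query apart. It must either answer the verifier's query correctly or fail on ordinary inputs. Appendix B.2 gives the full proof.

**Consequences.** The theorem shows that three features of Section 3 are nearly optimal.

- *Cost.* For $N\ge m$, the distributions in (a) fall within the scope of Corollary 3.6(a). In that regime the worst-case added error is $\Theta(m/(m+N))$.
- *Rare components.* For $N=0$, the distributions in (a) are Gaussian mixtures with weights at least $1/(400m)$, and the cost is constant. Lemma 3.4 is effective once $w$ is a large multiple of $\ln(m)/m$.
- *Separation.* With $H=0$, $N=m^2$ and Gaussian directions, the term $kTM\psi(\tau)$ in (2) vanishes as soon as $s/R\ge40\sqrt{\ln(M)/d}$, for $kT\le\sqrt m$. By (b), the cost is constant at $s/R=1/(600\sqrt d)$, however much unlabelled data is available.

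## 5 Towards Countermeasures

Szyller et al. examined two changes to DI: a modified regressor, aimed at false positives, and more noise, aimed at FNs. We consider both as responses to our attack, together with revealing more records.

### 5.1 A Modified Distinguisher and More Records

Theorem 3.5 covers every regressor of $b$ bits, even one trained with full knowledge of the attack. It is informative only when $k$ is below $\sqrt\ell$. For the difference of mean scores that DI uses, we can bound the effect size on the whole dataset.

Fix a law for the $T$ offsets of one record. A *score* $g$ maps offsets and an embedding to $[0,1]$. Let $\Delta_g$ be the average score of $\mathcal S_V$ minus the expected score of a fresh record, both under $f_{\mathcal A}$ and averaged over the offsets. Up to sign, this is the expectation of the DI statistic $\Delta\mu$ given the data and the model.

**Theorem 5.1 (Effect Size on the Whole Dataset).** *Under the assumptions of Theorem 3.5, let $H=0$. For every fixed family $\mathcal G$ of at most $2^b$ scores,*
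$$\mathbb E\max_{g\in\mathcal G}|\Delta_g|\le2\sqrt{\frac{b+1}{\ell}}+2T\omega_1+\xi .$$

The proof is in Appendix B.3. Suppose the pool is a fixed small fraction of the data and the last two terms are negligible, as in Corollary 3.6(b). Then even the best regressor in $\mathcal G$ has effect size $O(\sqrt{(b+1)/m})$. This is the order of the usual bound on chance fluctuations for an independently trained model.

### 5.2 Verification with More Noise

Neither the attack nor the bound (2) depends on the lengths of the offsets. Moderate offsets stay in the member's cell and receive the donor's answers. Very long offsets receive the default label, for members and non-members alike. Lemma 3.2 shows that no informative range lies between the two. Thus the failure of additional noise, observed by Szyller et al. for their attack at four settings, holds for our attack at all magnitudes.

## 6 Discussion

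**Source of the cost.** Under our assumptions, a large gap between training and test margins does not make DI hard to evade. The attack hides that gap for every learner. In our lower bound, the cost comes from rare subpopulations in which an ordinary input looks like a noisy copy of a training record.

**Oblivious inference.** The model $f_{\mathcal A}$ is a fixed function and keeps no state. Hiding the queries from $\mathcal A$ cryptographically protects the victim's records, but does not change the verdict.

**Verifiers outside our model.** We do not cover offsets that depend on the record, which includes clipping to a pixel range. We also do not cover adaptive boundary searches, white-box inspection, or tests that correlate answers with the coordinates of the records, as tracing attacks do (Dwork et al., 2015). These are natural places to look for a more robust form of DI. The attack also needs the stolen data, so it does not apply to a thief who has only the model.

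**Constants.** We have not optimised constants or run experiments, and we claim no numerical guarantee at the size of CIFAR. Our lower bound concerns accuracy. We do not know whether the pool size required by (2) is optimal.

## 7 Conclusion

We determined, up to a constant factor, the worst-case accuracy cost of evading Blind Walk on separated high-dimensional data, for verifiers with the query and regressor budgets of Corollary 3.6. Relative to training on $m-o(m)$ records, a thief with $m\le N\le m^{O(1)}$ unlabelled inputs pays $\Theta(m/(m+N))$. On concentrated mixtures without rare components the cost is negligible even with no unlabelled data. In these settings, an owner cannot rely on lost accuracy to deter a thief who has enough unlabelled inputs or whose data has no rare components.

## A Related Work

**Evading ownership verification.** Attacks on dataset auditing have been evaluated by Szyller et al. (2023), by Shao et al. (2025) and, for language models, by Hu et al. (2026). In the context of watermarking, Szyller et al. (2021) consider a thief who searches its data for the sample closest to a verification query.

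**Hiding membership.** Blind Walk is closely related to label-only membership inference (Choquette-Choo et al., 2021). LDL (Rajabi et al., 2022) counters such attacks by smoothing predictions. Purifier (Yang et al., 2023) reshapes outputs and changes the labels of some members, which it recognises by nearest-neighbour search. Private and stable prediction (Dwork & Feldman, 2018; Dagan & Feldman, 2020) give guarantees for arbitrary queries, with an overhead in sample complexity.

**Techniques.** Using many rare clusters to force memorisation is due to Feldman (2020) and Brown et al. (2021). Our addition is the pair of components in (3), which makes a Blind Walk step identical in law to an ordinary input while keeping the data separated. Our treatment of the regressor uses a standard subset inequality for mutual information, in the spirit of presampling arguments (Unruh, 2007).

The closest earlier methods are Split-AI (Tang et al., 2022) and MIAShield (Jarin & Eshete, 2022). We owe them the idea of recognising a member at prediction time and answering as for a non-member. Both implement it by excluding models from an ensemble. The proof for Split-AI covers a single exact query, and the approximate matching in MIAShield is evaluated empirically. We instead translate the query and keep a single model. To our knowledge, neither a guarantee of this kind at all noise magnitudes nor a matching lower bound was previously known.

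## B Deferred Proofs

In B.1 and B.3, let $\mathcal E$ be the event that the pool contains at least $\ell$ records of each class. Each count has mean at least $2\ell$, so a Chernoff bound gives $\mathbb P[\mathcal E^c]\le|\mathcal Y|e^{-\ell/4}$. Also, $m>2\ell/p\ge2|\mathcal Y|\ell$.

Let $\mathcal B$ consist of the sites, the labels of all $m$ members, and $f_n$. It determines $\mathcal E$. Given $\mathcal B$, the pool inputs $W_1,\dots,W_r$ are independent, each with the law $\mathcal D_y$ of its label.

Finally, let $P$ be the label distribution and $\hat P$ its empirical version on $\mathcal S_V$. Then $\mathbb E\,\chi^2(\hat P\|P)=(|\mathcal Y|-1)/m\le1/(2\ell)$.

### B.1 Proof of Theorem 3.5

If $\|X\|\le R$ and $X$ lies in no training cell, then $f_{\mathcal A}(X)=f_n(X)$. This proves the error bound. For (2) we may assume $K^2<\ell$, and in particular $K\le\ell$.

**Step 1: drawing pool records on demand.** Condition on $\mathcal B$ and suppose $\mathcal E$ holds. A *request* names a class and returns the input of a uniformly random pool record of that class.

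We simulate verification as follows. Draw $i_1,\dots,i_k$ independently and uniformly from $\{1,\dots,m\}$. For each $j$, request an input $w_j$ of class $y_{i_j}$.

- If $i_j\le n$, the $j$-th member is $(x_{i_j},y_{i_j})$, and $w_j$ is its donor.
- If $i_j>n$, the $j$-th member is $(w_j,y_{i_j})$, which is a uniform pool record.

Every other donor is requested when a route first needs it. Routes are computed only for queries of norm at most $(2H+3)R$. The simulation *aborts* if two indices $i_j$ coincide or if it needs more than $K$ requests.

Until it aborts, this is verification with members sampled with replacement. Conditioning that experiment on distinct members gives the real one. Hence the real probability of $\Psi=1$ is at most the probability that the simulation outputs $1$, aborts, or receives the same pool record twice.

A repetition among the first $K$ requests has probability at most $K^2/(2\ell)$. At this additive cost we may answer requests without replacement, since the two versions can be coupled until the first repetition. It remains to bound the probability of outputting $1$ or aborting.

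**Step 2: replacing the pool by fresh data.** Requests without replacement can be served from lists chosen in advance, with $K$ distinct random pool indices for each class. Let $L$ denote these lists. Each index belongs to $L$ with probability at most $K/\ell$, and $L$ is independent of $(W,Z)$ given $\mathcal B$.

For a set $A\subseteq\{1,\dots,a-1\}$, independence of the pool inputs gives
$$I(Z;W_a\mid W_A)=I(Z,W_A;W_a)\le I(Z,W_{<a};W_a)=I(Z;W_a\mid W_{<a}).$$
Applying the chain rule and averaging over $L$, we obtain
$$I(Z;W_L\mid L)\le\frac K\ell\sum_{a=1}^rI(Z;W_a\mid W_{<a})=\frac K\ell\,I(Z;W)\le\frac{Kb\ln2}{\ell}.$$

The simulation depends on the pool inputs only through $Z$ and $W_L$. By the Pinsker and Jensen inequalities, we may replace $W_L$ by fresh draws independent of $Z$, at an additive cost of $\sqrt{Kb\ln2/(2\ell)}$. We call the result the *ideal experiment*. It is defined whether or not $\mathcal E$ holds, and from now on we average over $\mathcal B$.

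**Step 3: replacing members by their donors.** The ideal experiment can be generated as follows. Draw ideal donors for all $i\le n$, and let $f'$ be the resulting model. Independently of these donors, draw the indices $i_j$ and inputs $w_j\sim\mathcal D_{y_{i_j}}$. If the indices are distinct, let $f''$ be obtained from $f'$ by making $w_j$ the donor of $i_j$ whenever $i_j\le n$. The ideal experiment queries $f''$.

Define a *control experiment* with the same $Z$, offsets, non-members and coins. It queries $f'$, and it uses the records $(w_j,y_{i_j})$ as its first group. Consider three events.

- $B_1$: under $f'$, some control query of norm at most $(2H+5)R$ makes $H+1$ moves.
- $B_2$: two indices coincide, or one of the first $H$ moves of some control query under $f'$ uses a cell $C_{i_j}$.
- $B_3$: some training input, donor of $f'$, or $w_j$ has norm above $R$, or the conclusion of Lemma 3.1 fails for some pair $(i_j,j)$ with $i_j\le n$.

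Suppose none of them occurs. Control queries of norm at most $(2H+5)R$ never use a changed donor, so they have the same routes under $f'$ and $f''$. All other control queries receive $y_0$ from both models. For $i_j\le n$, Lemma 3.2 applied to $f''$ now gives
$$f''(x_{i_j}+v_{jt})=f''(w_j+v_{jt})=f'(w_j+v_{jt}).$$
The two experiments therefore produce the same embeddings. Moreover, the ideal experiment makes at most $k+2kTH=K$ requests, so it does not abort.

We next bound $B_2$. The control experiment depends on the indices only through their labels. Given $\mathcal B$ and the control experiment, each $i_j$ is uniform on its class, which has at least $\ell$ members on $\mathcal E$. The moves in $B_2$ use at most $2kTH$ cells. Since $K^2\ge8k^2TH$ and $m\ge2\ell$,
$$\mathbb P[B_2\cap\mathcal E]\le\frac{k^2}{2m}+\frac{2k^2TH}{\ell}\le\frac{K^2}{2\ell}.$$

Each vector whose norm appears in $B_3$ has the input law of $\mathcal D$ as its marginal. Together with Lemma 3.1, this gives
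$$\mathbb P[B_3]\le(2n+k)\beta+k\big(M\beta+TM\psi(\tau)\big)\le k\big(4M\beta+TM\psi(\tau)\big).$$

**Step 4: replacing the labels.** It remains to bound the probability that the control experiment outputs $1$ or that $B_1$ occurs. Given $(\mathcal B,Z,f')$, the first group is i.i.d., with labels from $\hat P$ and inputs from the corresponding $\mathcal D_y$. By Pinsker's inequality and $\mathrm{KL}\le\chi^2$, replacing $\hat P$ by $P$ costs at most
$$\mathbb E\sqrt{k\,\chi^2(\hat P\|P)/2}\le\sqrt{k/(4\ell)}.$$

All $2k$ records are now fresh and independent of $(\mathcal B,Z)$ and the ideal donors. The verifier outputs $1$ with probability at most $\alpha$, and $B_1$ has probability at most $2kT\omega_{H+1}$.

Adding $\mathbb P[\mathcal E^c]$ and the costs of all four steps proves (2), because
$$\sqrt{Kb\ln2/(2\ell)}+\sqrt{k/(4\ell)}\le\sqrt{K(b+1)/\ell}. \qquad ∎$$

### B.2 Proof of Theorem 4.1

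Draw $\mathcal D$ at random as in Section 4. Expectations below include this draw. Write $\rho=m/M$, so that $\rho=1$ in part (b).

**The distribution is separated.** Call $\mathcal D$ *admissible* if all $\|\theta_c\|\le2\sqrt d$ and both classes have probability at least $1/4$. This fails with probability at most $Je^{-d/2}+2e^{-J/8}$. For large $c_0$ that is at most $10^{-6}\rho$, using $M\ge k>7000$.

For an admissible distribution, $\|X\|\le2\sqrt d+\|z\|\le4\sqrt d$ except with probability $e^{-d/2}$. Given their components, two independent inputs differ by a spherical Gaussian with coordinate variance at least $2\eta(1-\eta)\ge\eta$. Shifting a centred Gaussian cannot increase the mass of a centred ball (Anderson, 1955). Hence
$$\mathbb P\big[\|X-X'\|<\tfrac12\sqrt{\eta d}\big]\le\mathbb P[\chi^2_d<d/4]\le e^{-d/4}.$$
This gives the separation claimed in both parts.

**Error of the learner.** Expand the inner product of a fresh input and a training input using (3). There are four terms, with coefficients in $[0,1]$. Each is an inner product of independent standard Gaussian vectors, except that a shared cluster $c$ contributes $\|\theta_c\|^2$ with coefficient at least $1/4$.

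Except with probability $O(m)e^{-\Omega(d)}\le10^{-6}\rho$, all the independent inner products are at most $d/50$ in absolute value, and $\|\theta_c\|^2\ge0.98d$. Training inputs from the same cluster then score at least $0.185d$, and all others at most $0.08d$. So $f_n$ is correct whenever it has seen the cluster.

On an unseen cluster the label is a fair coin independent of the prediction. Put $U=\frac12(1-1/J)^m$. Since $(m-n)/(2J)\le2.5\cdot10^{-5}\rho$,
$$\mathbb E\,\mathrm{err}(f_n)\le\tfrac12(1-1/J)^n+10^{-6}\rho\le U+2.6\cdot10^{-5}\rho. \tag{4}$$

**Evasion forces errors on walks.** Suppose the adversary is flagged with probability at most $1/4$ on every admissible distribution, since otherwise we are done. Given $\mathcal D$, the data and the model, define
$$a_i=\mathbb P_v[f_{\mathcal A}(x_i+v)=y_i],\qquad u=\frac1m\sum_{i=1}^ma_i,\qquad u_0=\mathbb P_{X,Y,v}[f_{\mathcal A}(X+v)=Y].$$

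If $u-u_0\ge0.04$, the verifier flags with probability at least $1-e^{-k/2500}\ge0.95$. This follows from Hoeffding's bound, since sampling without replacement does not increase the moment generating function of a sum (Hoeffding, 1963, Theorem 4). Therefore
$$\mathbb P[u-u_0\ge0.04]\le(0.25+10^{-6})/0.95\le0.264.$$

A fresh record shares its cluster with a member with probability at most $m/J$. Otherwise its label is independent of the model and the query. Thus $\mathbb Eu_0\le\frac12+\frac m{2J}\le0.525$, and
$$\mathbb Eu\le0.525+0.04+0.264=0.829.$$

Let $\Lambda$ be the set of inner members whose cluster contains none of the adversary's other $M-1$ inputs. A given member lies outside $\Lambda$ with probability at most $1/20+M/J=0.1$. Consequently
$$\mathbb E\sum_{i\in\Lambda}(1-a_i)\ge(1-0.829-0.1)\,m=0.071\,m. \tag{5}$$

**Errors on walks are errors on ordinary inputs.** For $i\in\Lambda$, let $a_i'$ be the accuracy of $f_{\mathcal A}$ on the outer component of the cluster $c$ of $x_i$. Condition on the clusters and types of all $M$ inputs. These determine $\Lambda$ and are independent of the Gaussian vectors.

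In part (a), the centre $\theta_c$ enters the adversary's view only through $x_i$. Given that view and the adversary's coins, $\theta_c\sim\mathcal N(x_i,\eta I)$. A fresh outer input then has law $\mathcal N(x_i,I)$, and so $\mathbb Ea_i'=\mathbb Ea_i$.

In part (b), the adversary may know $\theta_c$. Since $\mathbb E\|\theta_c-x_i\|^2=\eta d$,
$$\mathbb E\,\mathrm{KL}\big(\mathcal N(\theta_c,(1-\eta)I)\,\big\|\,\mathcal N(x_i,I)\big)=-\tfrac d2\ln(1-\eta)\le\eta d=2\cdot10^{-4}.$$
Pinsker's inequality gives $\mathbb E|a_i'-a_i|\le0.01$.

In both parts, (5) yields $\mathbb E\sum_{i\in\Lambda}(1-a_i')\ge0.061\,m$. The members of $\Lambda$ have distinct clusters, and each outer component has mass $1/(400M)$. Clusters that contain no member contribute a further $U$ to the expected error. Hence
$$\mathbb E\,\mathrm{err}(f_{\mathcal A})\ge U+\frac{0.061\,m}{400M}\ge U+1.5\cdot10^{-4}\rho .$$

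By (4), the average added error is at least $1.2\cdot10^{-4}\rho$. Inadmissible distributions account for at most $10^{-6}\rho$ of it. Some admissible distribution therefore has added error at least $10^{-4}\rho$. ∎

### B.3 Proof of Theorem 5.1

The event $\mathcal E^c$ contributes at most $|\mathcal Y|e^{-\ell/4}$, so we work on $\mathcal E$. Represent each training record by its donor and each pool record by itself. Let $\lambda_a$ be the fraction of members represented by the pool record $a$. Let $h_g(x,y)$ be the score of $(x,y)$ under the model $\bar f$, averaged over the offsets. Define
$$\tilde\Delta_g=\sum_{a=1}^r\lambda_a\,h_g(W_a,y_{n+a})-\mathbb E_{\mathcal D}\,h_g(X,Y).$$

**Comparing $\Delta_g$ with $\tilde\Delta_g$.** Suppose that $x_i$ and $\tilde x_i$ have norm at most $R$, and that the conclusion of Lemma 3.1 holds. Then $f_{\mathcal A}(x_i+v)=\bar f(\tilde x_i+v)$ for each offset $v$. Indeed, if $\|x_i+v\|>3R$ then both sides equal $y_0$, and otherwise the route makes its single move. The supposition fails with probability at most $(M+2)\beta+TM\psi(\tau)$.

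A pool record or a fresh record is independent of the sites. Its embeddings under $f_{\mathcal A}$ and $\bar f$ therefore differ with probability at most $T\omega_1$. None of these failure events depends on $g$. Including the contribution of $\mathcal E^c$, we get
$$\mathbb E\max_g|\Delta_g|\le\mathbb E\big[\mathbf 1_{\mathcal E}\max_g|\tilde\Delta_g|\big]+2T\omega_1+\xi .$$

**Bounding $\tilde\Delta_g$.** Condition on $\mathcal B$ and on the indices of the donors. The mean of $\tilde\Delta_g$ is at most $\mathrm{TV}(\hat P,P)$ in absolute value, and $\mathbb E\,\mathrm{TV}(\hat P,P)\le1/\sqrt\ell$.

By Hoeffding's lemma, the centred part of $\tilde\Delta_g$ is sub-Gaussian with variance proxy $\frac14\sum_a\lambda_a^2$. The expected maximum of its absolute value over $\mathcal G$ is thus at most
$$\Big(\tfrac12(b+1)\ln2\sum_a\lambda_a^2\Big)^{1/2}.$$

The sum $\sum_a\lambda_a^2$ is the probability that two independent uniform members have the same representative. On $\mathcal E$, its expectation over the choice of donors is at most $1/m+1/\ell\le2/\ell$. By Jensen's inequality the centred part contributes at most $\sqrt{(b+1)/\ell}$. Adding the bound on the mean completes the proof. ∎
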